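# Reconstruction of Time-Reversal Invariant Disordered Systems from Their Level Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The virial expansion builds the level correlations of an almost diagonal random matrix from small clusters of sites. We ask whether the clusters can be recovered from the correlations. We consider real symmetric matrices with independent entries: standard Gaussian on the diagonal and, off the diagonal, either fixed non-negative numbers or centred Gaussians of variance below 1/2. For any matrix size, the $m$-level correlation function, known at all energies, determines the number of $m$-site clusters of every shape, counted with an explicit positive weight. For bounded degree and finitely many bond types, this remains true per site in the thermodynamic limit, for connected correlation functions and connected clusters. As an application, consider the Gaussian Anderson model on graphs of bounded degree, and let either the graphs be regular or the hopping be weak. Then the graphs converge in the sense of Benjamini and Schramm if and only if the spectral cumulants per site converge.

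## 1. Introduction

The Wigner–Dyson ensembles have no preferred basis, and their spectra contain no geometry [1]. Insulators and critical systems are described by matrices whose indices are sites in space. Examples are the Anderson model and the power law banded random matrix theory (PLBRMT) [2, 3]. When the hopping is weak, they can be studied by the virial expansion (VE), which adds up the contributions of clusters of two, three or more sites. The VE was introduced in [4] and put in supersymmetric form in [5]. Kronmüller, Yevtushenko and Cuevas [6] extended the supersymmetric version to time-reversal invariant systems and expressed its two-level term through Bessel functions.

These works go from the geometry to the level statistics. We study the opposite direction: *which clusters of a large sample can be recovered from its $m$-level correlation function?* For classical gases, from which the VE takes its name, the corresponding uniqueness statement is Henderson's theorem [7]. There the positions of the particles are observed. Here only energies are observed, and the correlation function contains contributions from clusters of all sizes.

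Without disorder this is the discrete form of Kac's problem [8], and uniqueness fails, since there are many cospectral graphs [9]. In the same way, local convergence of graphs of bounded degree [10, 11] implies convergence of the density of states, but the converse is false. The closest positive results known to us concern typical objects. Almost every graph is determined by its spectrum together with that of its complement [12], and generic weighted graphs are determined by certain distributions of their weights [13]. Kac's question has also been posed for lattice random walks [14] and for the shape of a random matrix [15].

We prove that, with Gaussian diagonal disorder and the hopping specified in Section 2, $m$ levels determine a weighted count of the clusters of $m$ sites. No genericity is needed. For bounded degree and finitely many bond types, the statement survives the thermodynamic limit. If in addition the samples are regular or the hopping is weak, the level correlations per site determine the whole local geometry. We are not aware of earlier results on the reconstruction of clusters or on this limit.

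The proof works at large energies, where levels sit on high peaks of the potential, as in the parabolic Anderson model [16]. A squared Gamma function, which also occurs in the two-level series of [6], allows us to read off the bond between two such peaks. This step uses the familiar comparison of hypergeometric terms by their growth [17]. Each reading loses track of which level belongs to which of the two sites. We overcome this by an exchange lemma for a puzzle related to friends-and-strangers graphs [18]. One case of the lemma uses Kelly's counting argument [19].

Section 2 contains the definitions. The large energy expansion is derived in Section 3 and is made uniform in the volume by the VE in Section 4. Two interacting levels are analysed in Section 5. The main theorems are stated and proved in Section 6 and applied in Section 7. The exchange lemma is proved in Appendix A.

## 2. Main Definitions

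A *network* $G$ is a set of $N$ sites with a *type* $\beta$ assigned to every pair of sites. It defines a real symmetric matrix with independent entries,

$$H=\operatorname{diag}(\varepsilon_u)+V,\qquad \varepsilon_u\sim\mathcal N(0,1),\qquad V_{uu}=0. \tag{1}$$

The type of the pair $uv$ is the law of $V_{uv}$. It is one of the following:

* *fixed*: $V_{uv}=a$ with $a\ge0$;
* *Gaussian*: $V_{uv}\sim\mathcal N(0,b)$ with $0<b<1/2$.

Pairs other than those with $a=0$ are called *bonds*. Degrees and connectedness refer to bonds. The ensembles of [6] have Gaussian bonds with $b\ll1$, and the Anderson model has fixed bonds.

Let $E_1,\dots,E_N$ be the eigenvalues. The $m$-level correlation function $R_m$ is the mean counting measure of $m$-tuples of eigenvalues with distinct indices. We work with its Laplace transform, which is entire and determines $R_m$, and with the connected part of this transform:

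$$M_m(t)=\Big\langle\sum_{k_1,\dots,k_m\ \rm distinct}e^{\,t_1E_{k_1}+\dots+t_mE_{k_m}}\Big\rangle,\qquad 
T_m(t)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{J\in\mathcal P}M_{|J|}(t_J). \tag{2}$$

Here $\mathcal P$ runs over the partitions of $\{1,\dots,m\}$. The usual relation between cumulants and factorial cumulants reads

$$\big\langle\!\big\langle \operatorname{Tr}e^{t_1H}\cdots\operatorname{Tr}e^{t_mH}\big\rangle\!\big\rangle=\sum_{\mathcal P}T_{|\mathcal P|}\Big(\big(\textstyle\sum_{j\in J}t_j\big)_{J\in\mathcal P}\Big). \tag{3}$$

It can be solved recursively for $T_m$. In particular, $T_m$ is additive over the components of $G$.

A set $S$ of sites, with the types of all its pairs, is a *cluster* $G[S]$. We put

$$z_\beta=\big\langle e^{V^2}\big\rangle=\begin{cases}e^{a^2}&\text{(fixed)},\\(1-2b)^{-1/2}&\text{(Gaussian)},\end{cases}\qquad w(S)=\prod_{\text{pairs }uv\text{ meeting }S}z_{uv}.$$

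For a network $X$, the plain and the weighted numbers of clusters isomorphic to $X$ are

$$\#_G(X)=\sum_{S:\,G[S]\cong X}1,\qquad \mathcal W_G(X)=\sum_{S:\,G[S]\cong X}w(S). \tag{4}$$

We call $G$ *regular* if $w(\{v\})$ is the same for all sites $v$. This includes all site-transitive networks and all regular graphs with one bond type.

In Sections 3–6 we fix $m$, a bound $D\ge1$ on the degrees, and a finite list of types. This is no restriction when two finite networks are compared. Unless stated otherwise, the constants $C,c>0$ do not depend on the network. They may depend on the data just fixed and on the point $x$ and the cutoff $\delta$ introduced below.

## 3. Large Energy Representation of the Correlation Functions

A *marked network* $(G,S)$ is a network with an ordered tuple $S=(v_1,\dots,v_m)$ of distinct sites. Let $Z$ be the collection of all entries of $H$ except $\varepsilon_S=(\varepsilon_{v_j})_j$. Let $\Omega\subset\mathbb R^m$ consist of the vectors with distinct non-zero components.

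For $\lambda\in\Omega$ and small $Z$, there is a unique $\varepsilon_S=e(\lambda,Z)$ near $\lambda$ such that $H$ has the eigenvalues $\lambda_1,\dots,\lambda_m$. The function $e$ is analytic and homogeneous of degree one. Define

$$p(\lambda,Z)=e^{\Theta}\det\frac{\partial e}{\partial\lambda},\qquad 
\Theta=\frac{|\lambda|^2-|e|^2}{2}-\sum_{uv\text{ meeting }S}V_{uv}^2=\frac12\Big(\operatorname{Tr}H_{\rm rest}^2-\sum_{\rm other}E_k^2\Big). \tag{5}$$

Here $H_{\rm rest}$ is the restriction of $H$ to the unmarked sites, and the last sum runs over the other $N-m$ eigenvalues. The two forms of $\Theta$ agree because $\operatorname{Tr}H^2=\sum E_k^2$.

Second order perturbation theory gives $\Theta=O(Z^3)$. The Taylor series of $p$ in $Z$ can therefore be regrouped as $\sum_{q\ge0}p_q$, with $p_0=1$. Each $p_q$ is a polynomial in $Z$ of degree at most $3q$, and is rational and homogeneous of degree $-q$ in $\lambda$.

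Let $\langle\cdot\rangle_S$ be the average in which each pair meeting $S$ is reweighted by $e^{V^2}/z$. This leaves fixed bonds unchanged and replaces a variance $b$ by $\tilde b=b/(1-2b)$. We introduce the formal series

$$P(G,S)=\sum_{q\ge0}P_q(G,S),\qquad P_q(G,S)=\langle p_q\rangle_S,$$

and extend it linearly to combinations of marked networks. It has three properties.

* **(P1)** Reordering $S$ permutes the variables $\lambda_j$.
* **(P2)** $P$ factorizes over the components of $G$, and unmarked components contribute $1$. The same is true of $p$.
* **(P3)** For each $q$, only finitely many different functions $P_q(G,S)$ occur.

To see (P3), take a monomial of $p_q$ and set all bonds absent from it to zero. By (P2), every entry in the monomial is linked to $S$ through bonds of the monomial. Thus $P_q$ depends only on the neighbourhood of $S$ of radius $3q$.

Fix $x\in\Omega$ and put $t=Lx$ with $L\to\infty$. Given $S$, we regard $t$ as a function on the sites, equal to $t_j$ at $v_j$ and to $0$ elsewhere. Let $\chi_S$ be the indicator of the event that all $|\varepsilon_u-t_u|$ and all $|V_{uv}|$ are at most $\delta L$. On this event $\|V\|\le D\delta L$. If $\delta$ is small, there is then exactly one eigenvalue $E_j^S$ near each $t_j$.

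**Lemma 1.** *For every sufficiently small $\delta$,*

$$e^{-|t|^2/2}M_m(t)=e^{-|t|^2/2}\sum_S\big\langle\chi_S\,e^{t\cdot E^S}\big\rangle+O\big(C^Ne^{-cL^2}\big), \tag{6}$$

*where $S$ runs over ordered tuples.*

*Proof.* Label the eigenvalues by the sites, matching them with the $\varepsilon_u$ in increasing order. Then $M_m=\sum_S\langle\exp\sum_ut_uE_u\rangle$. By Weyl's inequality, $E_{v_j}=E_j^S$ when $\chi_S=1$.

Write $|V|^2=\sum_{u<v}V_{uv}^2$. Including the Gaussian density of $\varepsilon$, the exponent to be estimated is

$$t\cdot E-\tfrac12|t|^2-\tfrac12|\varepsilon|^2=-\tfrac12|E-t|^2+|V|^2 .$$

The Hoffman–Wielandt inequality gives $|E-\varepsilon|^2\le2|V|^2$, and hence $|\varepsilon-t|^2\le2|E-t|^2+4|V|^2$. For $0<\gamma\le1/4$ the exponent is thus at most $-\gamma|\varepsilon-t|^2+(1+4\gamma)|V|^2$.

If $\chi_S=0$, then $|\varepsilon-t|^2+|V|^2\ge\delta^2L^2$, and the exponent is at most

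$$-\tfrac\gamma2\delta^2L^2-\tfrac\gamma2|\varepsilon-t|^2+(1+5\gamma)|V|^2 .$$

Choose $\gamma$ so that $2b(1+5\gamma)<1$ for all Gaussian types. Integrating over $N$ diagonal entries and at most $DN/2$ bonds, and summing over $S$, gives (6). ∎

**Lemma 2.** *For each network there is an asymptotic expansion in powers of $1/L$,*

$$e^{-|t|^2/2}M_m(t)\sim\sum_Sw(S)\,\big(e^{\nabla^2/2}P(G,S)\big)(t). \tag{7}$$

*Proof.* Here the constants may depend on $G$. In (6), change variables from $\varepsilon_S$ to $\lambda=E^S=t+g$. For small $\delta$ the derivative of this map is close to the identity on a convex set, so the map is injective. By (5), the term with index $S$ becomes $w(S)\langle\chi_S\,p(t+g,Z)\rangle_S$, where $g$ is a standard Gaussian vector.

On the domain of integration the Jacobian is bounded and $|\Theta|\le C|Z|^3/L\le C'\delta|Z|^2$, with $C'$ independent of $\delta$. For small $\delta$, the region $|g|+|Z|>L^{1/4}$ therefore contributes less than any power of $1/L$.

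In the remaining region $\chi_S=1$ for large $L$, and Taylor's formula in $1/L$ has the remainder $O(L^{-K}(1+|g|+|Z|)^{3K})$. The average over $g$ produces $e^{\nabla^2/2}$. ∎

By (2) and (P2), the connected function per site has the expansion

$$\frac{e^{-|t|^2/2}\,T_m(t)}{N}\sim\big(e^{\nabla^2/2}P(c_G)\big)(t),\qquad c_G=\frac1N\sum_{k=1}^m\frac{(-1)^{k-1}}{k}\sum_Sw(S)\,(kG,S). \tag{8}$$

Here $kG$ consists of $k$ disjoint copies of $G$, and $S$ runs over the ordered $m$-tuples which meet every copy.

## 4. The Virial Expansion

We now show that (8) is uniform in the network. It is convenient to order the VE by the number of bonds. For a connected network $F$ with $n\ge1$ bonds, put

$$\mathcal V_F=\sum_{F'\subset F}(-1)^{n-|F'|}\,T_m^{F'} .$$

The sum runs over subsets of the bonds, with all sites of $F$ retained. For a single site, put $\mathcal V_F=T_m^F$. Möbius inversion and additivity give

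$$T_m^G=\sum_{F\subset G,\ F\text{ connected}}\mathcal V_F . \tag{9}$$

There are at most $ND^{2n}$ terms with $n$ bonds, because each such $F$ is traced by a walk of length $2n$.

**Lemma 3.** *Let $F$ be connected with $n$ bonds. Then*

$$|\mathcal V_F(t)|\le e^{CL^2}\frac{(CL)^n}{n!}\qquad(t\in\mathbb C^m,\ |t|\le L,\ L\ge1), \tag{10}$$

$$e^{-|t|^2/2}|\mathcal V_F(t)|\le C^{n+1}\big(L^{m^2D-n}+e^{-cL^2}\big)\qquad(t=Lx,\ L\ge C). \tag{11}$$

*Proof of (10).* By (3), $T_m$ is a fixed linear combination of products of averages. Each product contains at most $m$ traces $\operatorname{Tr}e^{t'H}$, with $\sum|t'|\le mL$. Expand the traces in Dyson series in $V$, that is, as sums over closed walks. The alternating sum retains only the terms which use every bond of $F$.

Consider the terms with $l$ steps in total.

* For each division of the steps among the traces, there are at most $(n+1)^mD^l$ choices of walks.
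* The time integrals, summed over these divisions, have total volume at most $(mL)^l/l!$.
* The average over the diagonal entries is at most $e^{(mL)^2/2}$.
* If the bond $i$ is used $l_i\ge1$ times, the average over the bonds is at most $\prod_iC^{l_i}\sqrt{(l_i-1)!}\le C^l\sqrt{(l-n)!}$.

Since $l!\ge n!\,(l-n)!$ and $\sum_k(CL)^k/\sqrt{k!}\le e^{C'L^2}$, summing over $l\ge n$ gives (10).

*Proof of (11).* Apply Lemma 1 to each $F'\subset F$, and shift $\varepsilon_S$ by $t$. The term with index $S$ becomes $\langle\chi_Se^{\Xi}\rangle$, where $\Xi=t\cdot(E^S-\varepsilon_S)$ and $\varepsilon_S-t$ is standard Gaussian.

Start from a configuration with $\chi_S=1$, and let the bonds which do not meet $S$ take complex values of modulus at most $2\delta L$. Then $\|V\|\le2D\delta L$, so the eigenvalues $E_j^S$ remain isolated and analytic. Let $h_j$ be the real vector of bonds at $v_j$, and let $H^{(j)}$ be $H$ with $v_j$ removed. The Schur complement formula gives

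$$E_j^S-\varepsilon_{v_j}=h_j^{\mathsf T}(E_j^S-H^{(j)})^{-1}h_j=\sum_{u\ne v_j}\frac{V_{v_ju}^2}{t_j-t_u}+O\Big(\frac{\delta|h_j|^2}{L}\Big).$$

Hence $\Xi=(1+O(\delta))\sum_{uv\text{ meeting }S}V_{uv}^2$, with a constant independent of $\delta$ and of the network. Choose $\delta$ so small that the resulting bound on $|e^\Xi|$ has a finite average.

We may include the switched-off bonds of $F$ in the cutoff $\chi_S$, at a cost $O(C^{n+1}e^{-cL^2})$. The cutoff is then the same for all $F'$. The alternating sum over a set of bonds not meeting $S$ is now a mixed difference of $e^\Xi$. By Cauchy's estimate, each of these bonds gains a factor $|V_{uv}|/(\delta L)$. At most $mD$ bonds meet $S$. Therefore, for any $F_1\subset F$, the alternating sum of $e^{-|t|^2/2}M_m$ over the subsets of $F_1$ is bounded by

$$C^{n+1}\big(L^{-(|F_1|-mD)_+}+e^{-cL^2}\big).$$

The same holds for each factor $e^{-|t_J|^2/2}M_{|J|}$ in (2). The alternating sum of a product of $k\le m$ factors equals the sum, over the covers $F=F_1\cup\dots\cup F_k$, of the products of their alternating sums. There are at most $2^{mn}$ covers, and (11) follows. ∎

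Fix $K$, put $n_0=C_1L^2/\ln L$, and consider the terms with $n>K$ in $e^{-|t|^2/2}T_m/N$.

* For $K<n\le n_0$, use (11). Since $C^{n_0}=e^{o(L^2)}$, these terms sum to $O(L^{m^2D-K-1})$.
* For $n>n_0$, use (10). For large $L$ we have $(CD^2L)^n/n!\le L^{-n/2}$, so these terms sum to $O(e^{-L^2})$ if $C_1$ is large.

The terms with $n\le K$ involve finitely many functions $\mathcal V_F$, with bounded multiplicities per site. Lemma 2 provides an expansion for each of them. We conclude:

**Lemma 4.** *For each $x\in\Omega$, the coefficients and the remainder estimates in (8) are bounded uniformly in $G$.*

## 5. Interaction of Two Levels

Let $m\ge2$. For a pair of type $\beta$ with matrix element $h$, put

$$s=\omega\sqrt{1-4h^2/\omega^2},\qquad\sigma_l=\langle s^l\rangle .$$

We expand in $1/\omega$ and average term by term with the reweighted law of $h$. Let $U_\beta$ be the real span of the formal series $\omega^j\sigma_l$, where $j$ is an integer and $l$ is an **odd** integer.

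Take $y\in\mathbb R^m$ with $y_1=y_2$ and with $y_2,\dots,y_m$ distinct and non-zero. Substitute

$$\lambda=y/\tau+(\omega/2,-\omega/2,0,\dots,0) \tag{12}$$

into each $P_q$ and expand in $\tau$. By homogeneity, $P_q$ contributes only the monomials $\tau^k\omega^{k-q}$. The coefficient of $\tau^k$ in $P$ is thus a formal Laurent series in $1/\omega$.

**Lemma 5.** *Let $S'$ be $S$ with $v_1$ and $v_2$ exchanged, and let $\beta$ be the type of $v_1v_2$. The coefficient of $\tau^k$ in $P(G,S)+P(G,S')$ belongs to $U_\beta$. For given $y$ and $k$, it takes only finitely many values.*

*Proof.* Write $\varepsilon_S=y/\tau+u$ and $H=Y/\tau+K$, where $Y=\operatorname{diag}(y,0,\dots,0)$. Analytic perturbation theory [20] gives an orthogonal transformation, analytic in $\tau K$ and equal to the identity at zero, which brings $H$ to the form $Y/\tau+\hat K$. Here $\hat K$ is block diagonal with respect to the eigenspaces of $Y$. It is a power series in $\tau$, whose $k$th coefficient is a polynomial of degree $k+1$ in $K$.

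Let $\hat u=u+O(\tau)$ be the diagonal of $\hat K$ on $S$, and let $\eta=h+O(\tau)$ be its $(v_1,v_2)$ entry. We use $\hat u$ as variables instead of $u$. By the second form of $\Theta$ in (5), both $\eta$ and $A=e^\Theta\det(\partial u/\partial\hat u)=1+O(\tau)$ are series in $\tau$ with polynomial coefficients in $(\hat u,Z)$.

The eigenvalues have the values (12) when

$$\hat u_1=-\hat u_2=\xi/2,\qquad \hat u_j=0\ \ (j\ge3),\qquad\Phi(\xi):=\xi^2+4\eta^2=\omega^2 .$$

The last equation has the form $\xi^2+O(\tau)=s^2$. Solving it order by order gives $\xi(s)=s+O(\tau)$, with coefficients polynomial in $Z$, $s$ and $1/s$. The second solution is $\xi(-s)$, and it belongs to $S'$.

The Jacobian of $\hat u\mapsto\lambda$ is $\Phi'(\xi)/2\omega$, and exchanging the two sites reverses its sign. With $\Psi(s)=2A(\xi(s))/\Phi'(\xi(s))$, we obtain

$$p_S+p_{S'}=\omega\,[\Psi(s)-\Psi(-s)] . \tag{13}$$

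At fixed $\omega>0$, this is jointly analytic in $(\tau,Z)$ near zero. The expansions in $\tau$ and in $Z$ can therefore be taken in either order.

Each coefficient of (13) contains only odd powers of $s$. After averaging over the entries other than $h$, they are multiplied by polynomials in $h$. For a fixed type these are constants. For a Gaussian type the odd powers of $h$ average to zero, and $h^2=(\omega^2-s^2)/4$. This proves membership in $U_\beta$.

The degree in $Z$ of the $k$th coefficient of $\Psi$ is bounded independently of $G$. As in (P3), the coefficient depends only on a bounded neighbourhood of $S$. ∎

**Lemma 6.** *The spaces $U_\beta$ of different types are linearly independent.*

*Proof.* For a Gaussian type, integration by parts in $h$ gives

$$\sigma_{l+2}=\big(\omega^2-4\tilde b(l+1)\big)\sigma_l+4\tilde b\,l\,\omega^2\sigma_{l-2}.$$

Since $l$ is odd, this recursion can be solved in both directions. Hence $U_\beta$ is generated over the Laurent polynomials in $\omega$ by $\sigma_{-1}$ and $\sigma_{-3}=-\sigma_{-1}'/\omega$. With $\zeta=\omega^{-2}$, we have

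$$f(\zeta):=\omega\sigma_{-1}=\sum_{k\ge0}a_k\zeta^k,\qquad a_k=(8\tilde b)^k\,\frac{\Gamma^2(k+\frac12)}{\pi\,k!}. \tag{14}$$

This is the asymptotic series of the two-level function $\sqrt{2\pi}\,\bar\omega e^{-\bar\omega^2}I_0(\bar\omega^2)$ of [6], with $\bar\omega^2=\omega^2/(16\tilde b)$.

Consider the even or the odd part in $\omega$ of an element of $U_\beta$, and suppose that it is non-zero. After multiplication by a power of $\omega$, it has the form

$$\sum_{j=0}^{d}\zeta^j\big(\alpha_jf+\alpha_j'\,\zeta f'\big),\qquad d\ge1,\quad(\alpha_d,\alpha_d')\ne(0,0).$$

For $k\ge d$, its $k$th coefficient is $a_k\rho(k)$, where

$$\rho(k)=\sum_{j=0}^d\big(\alpha_j+(k-j)\alpha_j'\big)\prod_{i=0}^{j-1}\frac{k-i}{8\tilde b\,(k-i-\frac12)^2}.$$

Only the product with $j=d$ is singular at $k=d-\frac12$. Its pole is double, so the linear prefactor cannot cancel it. Thus $\rho$ is a non-zero rational function, and

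$$\big(|a_k\rho(k)|/k!\big)^{1/k}\to8\tilde b .$$

For a fixed type the series converge, and the corresponding limit is zero.

In a vanishing sum of elements of different $U_\beta$, a non-zero Gaussian term with the largest $\tilde b$ cannot be cancelled. All Gaussian terms therefore vanish. What remains is a relation $\sum_aQ_a(\omega)\sqrt{\omega^2-4a^2}=0$ with Laurent polynomials $Q_a$. Continuation around $\omega=2a$ gives $Q_a=0$ for $a>0$, and then $Q_0=0$. ∎

Call a sequence $c_\nu$ of finite linear combinations of marked networks *null* if $P_q(c_\nu)\to0$ pointwise on $\Omega$ for every $q$. By (P3), this is convergence in a finite-dimensional space. Since $\nabla^2$ lowers the degree, induction on $q$ shows that it is equivalent to the termwise convergence $e^{\nabla^2/2}P(c_\nu)\to0$.

Define linear operators by

$$\mathcal A_{ij}^\beta(G,S)=\begin{cases}\frac12\big[(G,S)+(G,S\circ(ij))\big]&\text{if }v_iv_j\text{ has type }\beta,\\0&\text{otherwise.}\end{cases}$$

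**Lemma 7.** *Each $\mathcal A_{ij}^\beta$ maps null sequences to null sequences.*

*Proof.* By (P1), we may take $ij=12$, and the sequence $\sum_\beta\mathcal A_{12}^\beta c_\nu$ is null. Fix $y$ and $k$. By Lemma 5, the coefficient of $\tau^k$ in $P(\mathcal A_{12}^\beta c_\nu)$ lies in a fixed finite-dimensional subspace of $U_\beta$. The sum over $\beta$ tends to zero at every order in $1/\omega$. By Lemma 6, so does each summand.

Thus all expansion coefficients of $P_q(\mathcal A_{12}^\beta c_\nu)$ under (12) tend to zero. These coefficients determine a rational function, because the points (12) fill an open set. By (P3), $P_q(\mathcal A_{12}^\beta c_\nu)\to0$. ∎

## 6. Generic Results for the Reconstruction of Clusters

The operator $\mathcal A_{ij}^\beta$ tests one pair, but it also mixes the labels $i$ and $j$. The following lemma shows that the shape of the cluster can still be identified. We write $X(uv)$ for the type of the pair $uv$ in $X$.

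**Lemma 8 (exchange lemma).** *Let $X$ and $Y$ be networks with $m$ sites, and let $r$ be a real function on the bijections $\pi:X\to Y$. Suppose that*

$$r(\pi)+r(\pi\circ(uv))=0\quad\text{whenever}\quad X(uv)\ne Y(\pi u\,\pi v). \tag{15}$$

*If $\sum_\pi r(\pi)\ne0$, then $X\cong Y$.*

The proof is given in Appendix A.

**Lemma 9.** *Let $c_\nu$ be a null sequence in which the coefficient of $(G,S)$ does not depend on the order of $S$. For every network $X$ with $m$ sites, the sum of the coefficients with $G[S]\cong X$ tends to zero.*

*Proof.* Label the sites of $X$ by $1,\dots,m$, and put

$$\mathcal Q=\sum_{i<j}\ \sum_{\beta\ne X(ij)}\mathcal A_{ij}^\beta .$$

This operator preserves the span of the $m!$ orderings of any one cluster $Y=G[S]$. On this span it is a sum of orthogonal projections, and its kernel consists of the solutions of (15). There are finitely many shapes $Y$. Hence a single polynomial $\Pi$ in $\mathcal Q$ acts on all these spans as the orthogonal projection onto the kernel.

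By Lemma 7, $\Pi c_\nu$ is null. Since $P_0=1$, the sum of its coefficients tends to zero. On each span, $c_\nu$ is a multiple of the constant vector $\mathbf 1$, and the coefficients of $\Pi\mathbf 1$ sum to $\|\Pi\mathbf 1\|^2$.

If $Y\not\cong X$, this number is zero by Lemma 8. If $Y\cong X$, it depends only on $X$. It is then positive, because the indicator of an isomorphism lies in the kernel. ∎

**Theorem 1.** *If two finite networks $G$ and $G'$ have the same $m$-level correlation function, then*

$$\mathcal W_G(X)=\mathcal W_{G'}(X)$$

*for every network $X$ with $m$ sites. In particular, the same shapes of $m$-site clusters occur in both.*

*Proof.* By Lemma 2, the constant sequence $\sum_Sw(S)(G,S)-\sum_{S'}w(S')(G',S')$ is null. Apply Lemma 9. ∎

We turn to the thermodynamic limit. For two sequences of networks $G_\nu$ and $G'_\nu$, with $N_\nu$ and $N'_\nu$ sites, write

$$[f]_\nu=\frac{f(G_\nu)}{N_\nu}-\frac{f(G'_\nu)}{N'_\nu}.$$

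**Theorem 2.** *Let all $G_\nu$ and $G'_\nu$ have degrees at most $D$ and types from one finite list.*

*(a) Fix $m$. If $[T_m(t)]_\nu\to0$ for all $t\in\mathbb R^m$, then $[\mathcal W(X)]_\nu\to0$ for every connected $X$ with $m$ sites.*

*(b) Assume in addition that all the networks are regular, or that $z_\beta\le1+1/(4D^2)$ for all types. Then*

$$[T_m(t)]_\nu\to0\ \text{ for all }m\text{ and }t\in\mathbb R^m\quad\Longleftrightarrow\quad[\#(X)]_\nu\to0\ \text{ for all connected }X. \tag{16}$$

*Proof.* (a) Fix $x\in\Omega$ and subtract the expansions (8) of $G_\nu$ and $G'_\nu$. By Lemma 4, the coefficients are bounded, and every subsequential limit of them is an asymptotic expansion of the zero function. They therefore tend to zero, so $c_{G_\nu}-c_{G'_\nu}$ is null.

A connected cluster can only come from the term $k=1$ of (8). The coefficients of $c_G$ with shape $X$ thus sum to $m!\,\mathcal W_G(X)/N$. Lemma 9 gives the claim.

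(b) The number of copies of a given $F$ in (9) is a finite linear combination of the numbers $\#_G(X)$ with connected $X$. By (10), the series (9) divided by $N$ converges uniformly in $G$. This proves the implication from right to left.

For the converse, we must remove the weights in (a). For a regular network,

$$\mathcal W_G(X)=\#_G(X)\,w_1^m\Big/\prod_{\text{pairs }uv\text{ of }X}z_{uv},$$

where $w_1=\mathcal W_G(\text{one site})/N$ is bounded and at least $1$. The claim follows from (a).

For weak hopping, let $F\subset G$ be connected, and let $S(F')$ be the set of sites of $F'$. Then

$$1=\sum_{F\subset F'\subset G,\ F'\text{ connected}}\ \prod_{uv\in F'\setminus F}(1-z_{uv})\cdot\frac{w(S(F'))}{\prod_{uv\in F'}z_{uv}}. \tag{17}$$

Indeed, suppose first that $z_{uv}\in(0,1)$. Keep the bonds of $F$ open, and close every other bond independently with probability $z_{uv}$. The summand is the probability that the open cluster of $F$ is $F'$. Since (17) is a polynomial identity, it holds for all $z_{uv}$.

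Sum (17) over all copies of $F$ in $G$, and divide by $N$. The terms in which $F'$ has $n$ bonds form a fixed finite linear combination of the quantities $\mathcal W_G(X)/N$ with connected $X$. With $\theta=1/(4D^2)$, they are bounded by

$$D^{2n}\binom n{|F|}\theta^{\,n-|F|}(1+\theta)^{D(n+1)}.$$

This is summable in $n$, because $D^2\theta(1+\theta)^D<1/2$. By (a), the numbers of copies of $F$ per site agree asymptotically for the two sequences. Inclusion–exclusion over the bonds added on the same set of sites gives $[\#(X)]_\nu\to0$. ∎

## 7. Application to the Anderson Model and to Banded Ensembles

### 7.1. The Anderson Model

Let $H=BA+\operatorname{diag}(\varepsilon_u)$, where $A$ is the adjacency matrix of a graph and $B>0$ is fixed. Theorem 1 with $m=N$ gives the following statement.

**Corollary 1.** *For every $B>0$, the law of the spectrum of $H$ determines a finite graph up to isomorphism.*

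Far fewer levels often suffice. The $4\times4$ rook's graph and the Shrikhande graph are cospectral, but only the first contains four mutually adjacent vertices. Their four-level correlation functions therefore differ for every $B>0$.

A sequence of graphs of bounded degree converges in the sense of Benjamini and Schramm if, for each radius, the ball around a uniformly chosen vertex converges in law [10]. This is equivalent to the convergence of $\#(X)/N$ for all connected $X$, and these limits determine the limiting law [11].

**Corollary 2.** *Let the graphs $G_\nu$ have degrees at most $D$. Assume that they are regular and $B>0$ is arbitrary, or that $0<B\le1/(3D)$. Then $G_\nu$ converges in the sense of Benjamini and Schramm if and only if*

$$\frac1{N_\nu}\big\langle\!\big\langle\operatorname{Tr}H^{k_1}\cdots\operatorname{Tr}H^{k_m}\big\rangle\!\big\rangle \tag{18}$$

*converges for all $m$ and $k_1,\dots,k_m$. Within either class, the limits (18) determine the limit of the graphs.*

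*Proof.* The condition $B\le1/(3D)$ implies $e^{B^2}\le1+1/(4D^2)$. By (9) and (10), the entire functions $T_m/N$ are uniformly bounded on compact sets. Their pointwise convergence is therefore equivalent to the convergence of their Taylor coefficients. By (3), this holds for all $m$ exactly when all the cumulants (18) converge.

Apply Theorem 2(b) to two arbitrary subsequences to obtain the equivalence. Apply it to two sequences with the same limits (18) to obtain uniqueness. ∎

### 7.2. The Two-Level Correlation Function

The critical PLBRMT of [6] has $b_{ij}=\frac12B^2/(B^2+|i-j|^2)<\frac12$. Theorem 1 thus applies to it at every bandwidth and every finite size. For $m=2$, it shows that $R_2$ determines the set of variances. For a generic profile, $R_2$ determines their positions as well. This is an analogue of the generic reconstruction in [13].

**Corollary 3.** *Let $N\ge5$, and let the $N(N-1)/2$ numbers $\ln z_{uv}$ be linearly independent over $\mathbb Q$. This holds for almost every profile $b_{uv}\in(0,\frac12)$. Then $R_2$, as a function of both energies, determines the network among all networks, up to a relabelling of the sites.*

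*Proof.* Let $G'$ have the same $R_2$. The total mass of $R_2$ shows that $G'$ has $N$ sites. All pairs of $G$ have different types. Theorem 1 therefore gives a bijection between the pairs of $G$ and those of $G'$ which preserves the types and the weights $w$.

The number $\ln w(\{u,v\})$ is the sum of $\ln z$ over the pairs meeting $\{u,v\}$. By linear independence, the bijection preserves the relation of having a common site. For $N\ge5$, such a bijection is induced by a bijection of the sites, by Whitney's theorem on line graphs [21]. ∎

## 8. Conclusions

For the networks of Section 2, the correlations of $m$ levels determine the weighted numbers of clusters of $m$ sites (Theorem 1). For bounded degree and finitely many bond types, the connected version of this statement holds per site in the thermodynamic limit. If the networks are also regular, or if the hopping is weak, the level correlations per site and the local geometry determine each other (Theorem 2).

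These are uniqueness results. The proofs use the tails of the spectrum and give no stable procedure for reconstruction from data near the band centre. Theorem 2 does not cover hopping of infinite range, and its part (b) leaves open irregular networks with strong hopping.

For Gaussian bonds, the proof depends on time-reversal invariance through the squared Gamma function in (14). A complex Gaussian bond gives a single Gamma function. Its series satisfies $(1-2\tilde b\zeta)f-4\tilde b\zeta^2f'=1$, so the corresponding spaces $U_\beta$ all contain the constants, and Lemma 6 fails. We do not know whether the theorems extend to that case.

## Appendix A. Proof of the Exchange Lemma

We call the types *colours*. A pair $uv$ is a *defect* of $\pi$ if $X(uv)\ne Y(\pi u\,\pi v)$. A *move* replaces $\pi$ by $\pi(uv):=\pi\circ(uv)$, where $uv$ is a defect. Moves are reversible.

Fix an ordering of the sites of $X$ and of $Y$ to define $\operatorname{sgn}\pi$. Condition (15) says that $\varphi=\operatorname{sgn}\cdot r$ is invariant under moves. We use induction on $m$. The cases $m\le2$ are immediate, so let $m\ge3$.

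A *core* is a subset of $X$ of one of two kinds:

* a triangle with three different colours;
* a path, that is, four sites $a,b,c,d$ such that $ab,bc,cd$ have one colour and $ac,ad,bd$ have another.

No transposition is an automorphism of a core. Step 1 treats networks without a core, and Steps 2–5 treat those with a core.

**Step 1: networks without a core.** We use two known theorems.

* A coloured complete graph without a three-coloured triangle has a partition into at least two parts, with a single colour between any two parts and at most two such colours altogether [22].
* If a graph with at least two vertices has no induced path on four vertices, then it or its complement is disconnected [23].

Apply the second theorem to one representative of each part. This gives a partition $X=X_1\cup X_2$ into non-empty sets such that all pairs between them have the same colour $\kappa$.

For proper subsets $A\subset X$ and $A'\subset Y$ of equal size, put $r(A,A')=\sum_{\pi A=A'}r(\pi)$. Fixing $\pi$ outside $A$ and using induction, we see that $r(A,A')=0$ unless $X[A]\cong Y[A']$. All row and column sums of this matrix equal $\sum r\ne0$. Hence $X$ and $Y$ have equally many proper clusters of every shape.

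Consider the maps $X\to Y$ which are injective on $X_1$ and on $X_2$, and which preserve the colour of every pair not coloured $\kappa$. Their number is the product of the corresponding numbers for $X_1$ and $X_2$, so it is determined by the proper clusters of $Y$. The same is true of the number of non-injective maps among them, since their images are proper subsets.

The number of bijective maps is therefore the same as for $Y=X$, where it is positive. Since $X$ and $Y$ have equally many pairs of colour $\kappa$, such a bijection is an isomorphism.

**Step 2: three sites.** We say that $\pi$ has a *jump* at $uv$ if $\varphi(\pi)\ne\varphi(\pi(uv))$. Then $uv$ is not a defect. Let $\kappa$ be its colour. We claim:

(∗) *For every third site $w$, the multisets $\{X(uw),X(vw)\}$ and $\{Y(\pi u\,\pi w),Y(\pi v\,\pi w)\}$ are equal or both contain $\kappa$.*

Suppose not. By the symmetry between $X$ and $Y$, we may assume that the first multiset does not contain $\kappa$. Describe a bijection by the images of $u,v,w$, so that $\pi=xyz$ and $\pi(uv)=yxz$.

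There are moves $xzy\leftrightarrow yzx$ and $zxy\leftrightarrow zyx$. Since the multisets differ, each of $xyz$ and $yxz$ has a move into one of these two couples. A move at $uv$ joins the couples unless $Y(xz)=Y(yz)=\kappa$. In that case both $xyz$ and $yxz$ move into the first couple. Thus $\pi$ and $\pi(uv)$ are always joined by moves, which contradicts the jump.

**Step 3: subtracting a background.** Fix a core $A$. Call $\pi$ *exact* if it has no defect inside $A$. We show that $\varphi$ is constant on the non-exact elements of each coset $\pi\operatorname{Sym}(A)$.

If $A$ is a triangle, (∗) shows that one end of every jump inside $A$ is exact. The coset has at most one exact element. Its graph of transpositions is $K_{3,3}$, which remains connected when one vertex is removed.

Let $A$ be a path, with colour $1$ on $ab,bc,cd$ and colour $0$ on the other pairs. Consider a jump at $ab$, and name the images under $\pi$ by their preimages. By (∗), $Y(ad)=Y(bd)=0$, and one of $Y(ac)$, $Y(bc)$ equals $1$.

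The pair $cd$ is not a defect. Otherwise the move at $cd$ would produce a jump at $ab$ which violates (∗) for $w=d$. Exchanging $\pi$ and $\pi(ab)$ if necessary, we thus have $Y(ab)=Y(bc)=Y(cd)=1$. If $Y(ac)\ne0$, the moves

$$abcd\to cbad\to cbda\to cadb\to cabd\to bacd$$

contradict the jump. Hence one end of the jump is exact.

The same argument applies to $cd$. It also applies to $ac$ and $bd$, which are the end pairs of the path of colour $0$. These four transpositions generate $\operatorname{Sym}(A)$. A connected vertex-transitive graph of degree $k$ has connectivity at least $2(k+1)/3$ [24, Theorem 3.4.2]. Their Cayley graph therefore remains connected after the at most two exact elements are removed.

Let $\varphi_0(\pi)$ be the constant just found on the coset of $\pi$, and put $\tilde\varphi=\varphi-\varphi_0$. This function is supported on exact bijections. Since the signs sum to zero on each coset, $\sum\operatorname{sgn}\cdot\tilde\varphi=\sum r\ne0$.

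**Step 4: $\tilde\varphi$ is invariant under moves.** It suffices to consider a move $\pi'=\pi(uv)$ with $\tilde\varphi(\pi)\ne0$. Then $\pi$ is exact and has a jump at every pair in $A$. We may assume that $v\notin A$.

Choose a transposition $\iota$ of $A$ which fixes $u$. Then

$$\varphi(\pi')=\varphi(\pi),\qquad\varphi(\pi'\iota)=\varphi(\pi\iota)=\varphi_0(\pi).$$

These values differ, so exactly one of $\pi'$ and $\pi'\iota$ is exact. If it is $\pi'$, then $\tilde\varphi(\pi')=\tilde\varphi(\pi)$, as required. This is clearly so if $u\notin A$.

If $u\in A$ and $A$ is a path, the triangle $A\setminus\{u\}$ is not monochromatic. Choose $\iota$ not to be one of its automorphisms. Then $\pi'\iota$ is not exact.

Finally, let $A=\{a,b,c\}$ and $u=a$, with $X(bc)=1$, $X(ac)=2$ and $X(ab)=3$. Name the images of $A$ under $\pi$ by their preimages, and put $z=\pi v$. Then $Y(za)\ne X(va)$. Suppose that $\pi'(bc)$ is exact, so that $Y(zb)=2$ and $Y(zc)=3$. Apply (∗), with third site $v$, to the three jumps of $\pi$.

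* The jump at $bc$ gives $\{X(vb),X(vc)\}=\{2,3\}$.
* If $X(vb)=2$, the jump at $ab$ forces $X(va)=Y(za)$, a contradiction.
* If $X(vb)=3$ and $X(vc)=2$, the jump at $ab$ forces $Y(za)=3$, while the jump at $ac$ forces $Y(za)=2$.

Thus $\pi'$ is exact in every case.

**Step 5: splitting into blocks.** By Steps 3 and 4, there is an equivalence class $\mathcal C$ under moves which consists of exact bijections and has $\sum_{\mathcal C}\operatorname{sgn}\pi\ne0$. Join two sites of $X$ if they form a defect of some $\pi\in\mathcal C$. Call the components of this graph *blocks*. We first show that there is more than one block.

Say that $w\notin A$ *imitates* $a\in A$ if $X(wb)=X(ab)$ for all $b\in A\setminus\{a\}$. A site cannot imitate two sites of $A$, since their transposition would then be an automorphism of $A$. Give the label $a$ to $a$ and to its imitators, and give one further label to all remaining sites. For $\pi\in\mathcal C$, label the sites of $Y$ in the same way, relative to $\pi A$.

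The sites $w$ and $\pi w$ have the same label. This is clear if there is no defect between $w$ and $A$. If $wa$ is a defect, then $\pi(wa)$ is exact, so $\pi w$ imitates $\pi a$. There is then no other defect between $w$ and $A$, so $w$ imitates $a$.

In particular, a defect meeting $A$ joins sites with equal labels. So does a defect $ww'$ outside $A$, because $\pi$ and $\pi(ww')$ define the same labels on $Y$. Hence the sites of $A$ lie in different blocks.

The image of each block is the same for all $\pi\in\mathcal C$, and moves in different blocks are independent. Thus $\mathcal C$ is a product of classes for the blocks, and each factor has a non-zero sum of signs. By induction, each block is isomorphic to its image.

It remains to compare the colours between blocks. Let $uv$ be a defect of some $\pi\in\mathcal C$, and let $w$ lie in another block. Neither $\pi$ nor $\pi(uv)$ has defects between blocks, so

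$$X(uw)=Y(\pi u\,\pi w)=X(vw).$$

The colour between two blocks is therefore constant, and it equals the constant colour between their images. The isomorphisms of the blocks combine to an isomorphism $X\cong Y$. ∎
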